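\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mom}[1]{\langle #1\rangle_N}
\newcommand{\vp}{\varphi}

\begin{document}

\title{\bf The Complexity of Mixed Moments for\\ Ginibre Matrices and their Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be the product of a fixed number $n\ge1$ of independent real or complex $N\times N$ Ginibre matrices. Its mixed moments are the expected traces of words with $m$ letters $X$ and $m$ letters $X^\dagger$. We prove that they are \#P-hard to compute and NP-hard to approximate within a factor $e^{cm}$, for some $c>0$. This holds already for a single Ginibre matrix, and in any fixed range $m^a\le N\le m^{a'}$ with $1<a<a'$. For $N\ge m^a$ we also prove that the worst word requires the $1/N$ expansion up to an order proportional to $m/\log N$, so the planar formula holds uniformly only for words of length $O(\log N)$. Both results come from words in $X$ which imitate many independent Ginibre matrices at the same finite $N$. Finally, we show that computing the coefficients of the planar moments with a variance profile is \#P-complete.
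\end{abstract}

\section{Introduction}

Gaussian matrix integrals are useful largely because they can be evaluated. A Hermitian Gaussian matrix has one single-trace moment in each degree, and the Harer--Zagier formula \cite{HZ} gives it for every $N$. A Ginibre matrix does not commute with its adjoint and has exponentially many moments in each degree. In this work we ask whether these can also be evaluated, and how well the large $N$ limit describes them.

Fix $n\ge1$. Let $A_1,\dots,A_n$ be independent $N\times N$ matrices with i.i.d.\ centered Gaussian entries of variance $1/N$, either all real or all complex, and put $X=A_1\cdots A_n$. A word $w$ has \emph{degree} $m$ if it has $m$ letters $X$ and $m$ letters $X^\dagger$. By Wick's theorem its mixed moment is
\begin{equation}\label{expansion}
\mom{w}=\frac1N\,\E\Tr w=\sum_{h=0}^{nm}\vp_h(w)\,N^{-h},
\end{equation}
where $\vp_h(w)$ counts pairings of Euler genus $h$.

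For $n=1$ the planar term $\vp_0(w)$ counts the non-crossing pairings of a bit string, which were studied by Kemp, Mahlburg, Rattan and Smyth \cite{KMRS}. The large $N$ behavior of a fixed word in several Ginibre matrices was treated by Dubach and Peled \cite{DP}. For the complex product ensemble, Halmagyi and Lal \cite{HL} found
\begin{equation}\label{HLformula}
\vp_0(w)=\sum_{\lambda\vdash m}\tilde c_w(\lambda)\prod_i FC_{n-1}(\lambda_i),
\qquad FC_n(k)=\frac1{nk+1}\binom{(n+1)k}{k},
\end{equation}
where the $\tilde c_w(\lambda)$ are the coefficients of the planar moment of one Ginibre matrix with a variance profile. They left open two problems:
\begin{enumerate}
\item Evaluate the coefficients $\tilde c_w(\lambda)$ for a general word.
\item Understand the corrections at finite $N$.\footnote{For complex entries only even $h$ occur in \eqref{expansion}. The term of order $1/N$ in \cite[Section 4.3]{HL} comes from a slip in the Wishart moment $N^{-2}\langle\Tr W\Tr W^2\rangle$, which equals $2+4N^{-2}$. The moment computed there is $12+21N^{-2}+3N^{-4}$.}
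\end{enumerate}

Exact results at finite $N$ are known for special words with complex entries. The word $(XX^\dagger)^m$ is governed by the singular values \cite{AKW}. For $n=1$ the moment of $X^m(X^\dagger)^m$ has a closed form, and its planar value is accurate precisely when $m=o(\sqrt N)$; see \cite{SD} and the references there. Also for $n=1$, Eynard and Prats Ferrer \cite{EPF} gave a generating function for words with $k$ runs of $X$, in terms of matrices of size $k!$.

We will show that general words behave very differently. Call a \emph{window} a range of the form
\[
m^a\le N\le m^{a'}\quad(1<a<a')\qquad\text{or}\qquad m^a\le\log N\le m^{a'}\quad(0<a<a'<1).
\]
As an input to an algorithm, $w$ is written letter by letter and $N$ is written in binary. Reductions are polynomial-time Turing reductions.

\begin{theorem}\label{thm:hard}
Fix $n\ge1$, real or complex entries, and a window. Restrict to inputs $(w,N)$ in that window.
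\begin{enumerate}
\item[(a)] Computing the integer $N^{nm}\mom{w}$ is \#P-complete.
\item[(b)] For some $c>0$, approximating $\mom{w}$ within a factor $e^{cm}$ is NP-hard.
\end{enumerate}
\end{theorem}

Thus, unless $\mathrm P=\mathrm{NP}$, no efficiently computable formula gives even the exponential growth rate of all mixed moments. Proposition \ref{prop:easy} shows that (b) is nearly optimal. Inside a window an approximation within $e^{Cm}$ is trivial. Outside the windows, there is a formula with error $e^{o(m)}$ when $N=o(m)$, and the planar formula is accurate when $\log N\ge Cm$.

The next result involves no complexity theory. It determines how much of the expansion \eqref{expansion} is needed.

\begin{theorem}\label{thm:trunc}
Fix $n\ge1$, real or complex entries, and $a>1$. There are $c,C>0$ such that the following hold whenever $N\ge C$ and $N\ge m^a$.
\begin{enumerate}
\item[(a)] For every word $w$ of degree at most $m$, the terms of \eqref{expansion} with $h>Cm/\log N$ sum to at most $N^{-c}\mom{w}$.
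\item[(b)] If $m\ge C\log N$, there is a word $w$ of degree at most $m$ for which the terms with $h\le cm/\log N$ sum to at most $e^{-cm}\mom{w}$.
\end{enumerate}
\end{theorem}

In particular, the planar formula is valid for all words up to a length of order $\log N$, and no further. For the first problem of \cite{HL} there is an obstruction already at $N=\infty$.

\begin{theorem}\label{thm:profile}
Computing $\tilde c_w(\lambda)$ from $w$ and $\lambda$ is \#P-complete.
\end{theorem}

The closest earlier hardness results that we know involve several independent variables. Moore and Russell \cite{MR} showed that expected products of inner products of many independent Gaussian vectors count circuit partitions and are \#P-hard in the complex case. We use their correspondence in section \ref{sec:graphs}. Heuer \cite{Heuer} proved that commutator length in a non-abelian free group is NP-complete. This is the least genus of a pairing of a word in two or more independent complex matrices. Neither result applies to words in $X$ and $X^\dagger$, all of which have a planar pairing. Our main step is to show that suitable words in $X$ pair exponentially more often with their own adjoints than with each other, and that this preference survives the sum over all genera. The picture resembles the pairing of complementary strands in matrix models of RNA \cite{OZ}.

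Section \ref{sec:moments} collects facts about pairings and proves Theorem \ref{thm:profile}. Section \ref{sec:two} introduces our basic words, called strands, and treats a product of two of them. Section \ref{sec:many} treats any number of strands and proves the central estimate \eqref{main} and Theorem \ref{thm:trunc}. Theorem \ref{thm:hard} is proved in section \ref{sec:finite}. Constants $c,C$ may depend on $n$ and on any other parameter declared to be fixed.

\section{Moments of Gaussian matrices}\label{sec:moments}

\subsection{Pairings and their genus}

Let $u$ be a word of length $2E$ in independent Ginibre matrices and their adjoints. It is \emph{balanced} if each matrix occurs as often as its adjoint. Words in $X$ are always expanded into the letters $A_i,A_i^\dagger$.

Write $u$ around a polygon, with a forward arrow on each side $G$ and a backward arrow on each side $G^\dagger$. A \emph{pairing} $\pi$ matches the sides by \emph{chords}. An untwisted chord joins $G$ to $G^\dagger$. In the real case there are also twisted chords, joining $G$ to $G$ or $G^\dagger$ to $G^\dagger$. Gluing along the arrows gives a closed surface with one face, $E$ edges and $V(\pi)$ vertices. Wick's theorem reads
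\begin{equation}
\mom{u}=\sum_\pi N^{-h(\pi)},\qquad h(\pi)=E+1-V(\pi)\in[0,E].
\end{equation}
We have $h(\pi)=0$ exactly when $\pi$ is non-crossing and untwisted, and we then call $\pi$ \emph{planar}. The number $h$ depends only on the positions and twists of the chords, so it is defined for any gluing of an unlabelled polygon.

We need two standard facts about planar pairings \cite{KMRS}. First, $\vp_0$ is computable in polynomial time, by applying the recursion $\vp_0(Gu)=\sum_{u=u'G^\dagger u''}\vp_0(u')\vp_0(u'')$ to all subwords. Second, draw the word as a path which goes up for each matrix and down for each adjoint. The letters under a chord are paired among themselves, so we have the \emph{height rule}: the two ends of a chord cross the same unit step of height.

For a partial pairing $\sigma$, define $h(\sigma)$ and the vertices of $\sigma$ by erasing the unpaired letters. The erased letters lie in the corners at these vertices. Going around a vertex $v$ they spell a cyclic word $u_v$, where a stretch traversed backwards is read as its adjoint.

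\begin{lemma}\label{lem:genus}
Let $\sigma$ be a partial gluing of a polygon with $K$ sides, and let $\pi\supset\sigma$ denote a complete gluing.
\begin{enumerate}
\item[(a)] $h(\sigma)\le h(\pi)\le h(\sigma)+2|\pi\setminus\sigma|$.
\item[(b)] $h(\pi)=h(\sigma)$ if and only if $\pi\setminus\sigma$ is a union of planar pairings of the separate words $u_v$.
\item[(c)] For any integer $\nu\ge K$, at most $C_0^K\nu^{h-h(\sigma)}$ gluings $\pi\supset\sigma$ have $h(\pi)\le h$. Here $C_0\ge1$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard the words $u_v$ as $F=V(\sigma)$ polygons and glue them by $\pi\setminus\sigma$. An empty polygon counts as a sphere with one vertex. The resulting surface, possibly disconnected, has $V(\pi)$ vertices. If $\chi$ is its Euler characteristic, then
\[
h(\pi)-h(\sigma)=|\pi\setminus\sigma|-V(\pi)+F=2F-\chi .
\]
This is non-negative, and it vanishes exactly when each polygon closes into a sphere on its own. When a single chord is added, the non-empty polygons are one 2-gon or two 1-gons, and $2F-\chi\le2$. This proves (a) and (b).

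Let $H$ be a $\nu\times\nu$ GOE matrix with $\E H_{ij}H_{kl}=(\delta_{il}\delta_{jk}+\delta_{ik}\delta_{jl})/\nu$. Wick's theorem for $H$ gives
\[
\sum_{\pi\supset\sigma}\nu^{h(\sigma)-h(\pi)}=\E\prod_v\frac1\nu\Tr H^{|u_v|}\le\E\max(1,\|H\|)^K\le C_0^K .
\]
The last step uses $K\le\nu$ and the standard bound $\mathbb P(\|H\|>C+x)\le e^{-c\nu x^2}$. This proves (c).
\end{proof}

\subsection{Very small and very large $N$}

A word of degree $m$ has a planar pairing, found by repeatedly cancelling an adjacent $X$ and $X^\dagger$. Together with Lemma \ref{lem:genus}(c) for empty $\sigma$, this gives
\begin{equation}\label{crude}
\vp_0(w)\ge1,\qquad \vp_h(w)\le C_0^{2nm}(2nm)^h .
\end{equation}

\begin{proposition}\label{prop:easy}
Let $w$ have degree $m$. Put $M=m!/N^m$ for complex entries and $M=(2m-1)!!/N^m$ for real entries.
\begin{enumerate}
\item[(a)] If $N\le m$, then $M^n\le\mom{w}\le M^n e^{2nN}(12m/N)^{4nN}$.
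\item[(b)] If $N\ge2nm$, then $1\le\vp_0(w)\le C^m$ and $0\le\mom{w}-\vp_0(w)\le C^m/N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (b) follows from \eqref{crude}. For (a), there are $(N^mM)^n$ pairings, each of weight at least $N^{-nm}$. In the other direction, $\mom{w}\le(\E\|A_1\|^{2m})^n$. Take $\epsilon=N/(4m)$ and an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^{2N}$ points. Then $\|A_1\|\le(1-2\epsilon)^{-1}\max|x^\dagger A_1y|$, with $x,y$ in the net. Since $\E|x^\dagger A_1y|^{2m}=M$ and $(1-2\epsilon)^{-2m}\le e^{2N}$, the bound follows.
\end{proof}

\subsection{Planar moments with a variance profile}

In this subsection $X=A_1W^{1/2}$, with $W$ deterministic and positive definite. A vertex at which $j$ arrows end now carries the weight $\frac1N\Tr W^j$. The coefficient $\tilde c_w(\lambda)$ in \eqref{HLformula} is the number of planar pairings whose non-zero in-degrees form the partition $\lambda$. For $w=(XX^\dagger)^k$ it is the number of non-crossing partitions with block sizes $\lambda$ \cite{Kreweras,HL}. In particular it equals $k$ when $\lambda$ has two distinct parts.

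We reduce from counting perfect matchings in a 3-regular bipartite graph, which is \#P-complete \cite{DL}. The encoding by sums of integers follows the standard reductions for partition problems \cite{GJ}.

\begin{proof}[Proof of Theorem \ref{thm:profile}]
Membership in \#P is clear. Number the vertices on each side of the graph by $1,\dots,q$, and put $U=100(q+1)^2$. For each of the $3q$ edges $f=(i,j)$ let $k_f=5U+4i+4(q+1)j+1$, and set
\[
w=\prod_f\Big[(XX^\dagger)^{k_f-1}X\Big]\,(X^\dagger)^{3q}.
\]
Each step of height is crossed by the letters of one factor and by one of the final letters $X^\dagger$. By the height rule, a planar pairing of $w$ is an independent choice of a planar pairing of $(XX^\dagger)^{k_f}$ for each $f$. All arrows ending at a given vertex cross the same step. Hence the in-degrees are those of the separate pairings.

Let $\lambda$ have the parts $2U+4i+\varepsilon$ for each left vertex $i$, and $3U+4(q+1)j+1-\varepsilon$ for each right vertex $j$. At each vertex we take $\varepsilon=1$ once and $\varepsilon=0$ twice. These parts sum to $\sum_fk_f$.

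By size, parts summing to $k_{(i,j)}$ must consist of one left part and one right part. Reducing modulo $4$, and then modulo $4(q+1)$, shows that they have the same $\varepsilon$ and belong to $i$ and $j$. So the ways of distributing $\lambda$ over the edges correspond to perfect matchings, formed by the edges with $\varepsilon=1$. Therefore $\tilde c_w(\lambda)$ is $\prod_fk_f$ times the number of perfect matchings.
\end{proof}

The theorem concerns individual coefficients. Their sum \eqref{HLformula} is easy to compute, so Theorem \ref{thm:hard} needs a different mechanism.

\section{Product of two strands}\label{sec:two}

\subsection{Rungs and ladders}

We return to $X=A_1\cdots A_n$. Define two \emph{cells} and, for a bit string $\alpha$, their product:
\begin{equation}
D_0=X,\qquad D_1=XX^\dagger X,\qquad Y_\alpha=D_{\alpha_1}\cdots D_{\alpha_p}.
\end{equation}
A \emph{strand} is a word $Y_\alpha$ or $Y_\alpha^\dagger$. In both cases its cells are numbered like the bits of $\alpha$.

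Two cells with bits $x,y$ form a \emph{rung} of a pairing if their letters are paired among themselves, and the pairing is planar when they are read as $D_xD_y^\dagger$. The chords between the two cells are untwisted if the two strands have opposite directions, and twisted otherwise. Since $D_xD_y^\dagger=(XX^\dagger)^{1+x+y}$, whose planar moment is a Fuss--Catalan number (see \cite{HL}), there are $\kappa_{x+y}=FC_n(1+x+y)$ such planar pairings. Explicitly,
\[
\kappa_0=1,\qquad\kappa_1=n+1,\qquad\kappa_2=\tfrac12(n+1)(3n+2).
\]
We write this as
\begin{equation}\label{rung}
\kappa_{x+y}=\kappa_2^{(x+y)/2}\rho^{|x-y|},\qquad\rho=\sqrt{\frac{2n+2}{3n+2}}<1 .
\end{equation}
Thus a \emph{mismatched} rung, one with $x\ne y$, costs a factor $\rho$.

A \emph{ladder} consists of two runs of equally many consecutive cells, each inside a strand, such that for every $k$ the $k$-th cells of the two runs form a rung. Its two sides are glued along a path with trees attached. A ladder therefore acts like a single chord: it gives the same $h$ and the same non-empty words $u_v$.

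\begin{lemma}\label{lem:two}
Let $I$ and $J$ be intervals of letters, each inside a strand. A planar pairing of $IJ$ with a chord from $I$ to $J$ consists of at most one ladder, together with chords on at most $24n$ further letters. If $I$ and $J$ consist of whole cells, the pairing is a ladder.
\end{lemma}

\begin{proof}
The cells of a strand occupy consecutive bands of $n$ steps of height, with higher-numbered cells in higher bands. The letters $A_i$ and $A_i^\dagger$ cross the $i$-th step of their band. A chord from $I$ to $J$ joins $A_i$ to $A_i^\dagger$ at the same step, so the bands of $I$ and $J$ are aligned. Each band thus meets at most one cell of $I$ and one of $J$. By the height rule its letters are paired among themselves.

At most four bands contain an incomplete cell, and each has at most $6n$ letters. A single cell is not balanced. So every other non-empty band contains a whole cell of $I$ and a whole cell of $J$, with opposite directions, and these form a rung. The bands containing two whole cells are consecutive.
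\end{proof}

In particular, for strings of equal length,
\begin{equation}\label{overlap}
\vp_0\big(Y_\alpha Y_\beta^\dagger\big)=\prod_k\kappa_{\alpha_k+\beta_k}.
\end{equation}
After normalization this is $\rho$ raised to the Hamming distance between $\alpha$ and $\beta$.

\subsection{An example}

Consider the word
\[
w=(XX^\dagger X)^p\,X^p\,(X^\dagger XX^\dagger)^p\,(X^\dagger)^p
\]
of degree $4p$. It equals $Y_\alpha Y_\beta^\dagger$ with $\alpha=1^p0^p$ and $\beta=0^p1^p$, so $\vp_0(w)=\kappa_1^{2p}$. On a torus we can instead join the first factor to the third and the second to the fourth by ladders, so $\vp_2(w)\ge\kappa_2^p$. Hence
\[
\frac{\mom{w}}{\vp_0(w)}\ge1+\frac1{N^2}\Big(\frac{3n+2}{2n+2}\Big)^p\ge1+\frac{(5/4)^p}{N^2}.
\]
For $p\ge9\log N$ this ratio tends to infinity with $N$. The word prefers the topology of $G_1G_2G_1^\dagger G_2^\dagger$, with independent $G_1$ and $G_2$. We now extend this to any number of matrices.

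\section{Product of multiple strands}\label{sec:many}

\subsection{The outline of a pairing}

The next lemma uses the usual reduction of a one-face map to its core, as in \cite{CMS}.

\begin{lemma}\label{lem:outline}
Let $w$ be a product of $2s$ strands and $\pi$ a pairing with $h(\pi)=h$. Then $w$ can be cut into at most $C_1(h+s)$ intervals, matched in pairs, so that each pair is a ladder or a single chord of $\pi$. One may take $C_1=130n$.
\end{lemma}

\begin{proof}
Mark the $2s$ corners where strands meet, and the vertices containing them. Repeatedly delete unmarked vertices of degree one. Each deletion removes a letter and its adjoint from the same strand. So no strand disappears, and $h$ is unchanged.

The remaining graph satisfies $\sum_v(\deg v-2)=2h-2$ and has at most $2s$ vertices of degree one. Since $\deg v\le3(\deg v-2)$ when $\deg v\ge3$, the vertices of degree at least three have at most $6h+6s$ corners. The other marked vertices have at most $4s$ corners. Cut the polygon at all these corners. The rest of the graph consists of paths, and each path is bordered by two of the resulting intervals.

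Now restore the deleted letters. Each corner receives a word which is paired with itself in a planar way. At a marked corner this word splits at the mark into two such words, and we cut there. At the other cut corners we cut at the start of the restored word.

We obtain at most $6h+10s$ intervals, each inside a strand, matched in pairs $(I,J)$. After $J$ is replaced by its adjoint when the path is twisted, Lemma \ref{lem:two} applies to each pair. It divides the pair into at most $2+24n$ intervals. The total is at most $(1+12n)(6h+10s)\le130n(h+s)$.
\end{proof}

We call such a set of cuts, with the matching of its intervals, an \emph{outline}. Put
\begin{equation}
Z=\kappa_2^{\frac12\#\{\text{cells of $w$ with bit }1\}} .
\end{equation}
By \eqref{rung}, an outline whose ladders have $\mu$ mismatched rungs belongs to at most $Z\rho^\mu$ pairings.

\subsection{Encoding independent matrices}\label{sec:encode}

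We need bit strings which remain far apart under shifts. The following lemma is proved in appendix \ref{app:code}.

\begin{lemma}\label{lem:code}
Let $L$ be a multiple of $8$ with $P(L+1)<e^{L/16}$. In time $2^{O(L)}$ one can find $P$ distinct bit strings of length $L$, called \emph{blocks}, with the following property. A block $\beta$ differs in at least $L/8$ places from any $L$ consecutive bits of a concatenation of blocks, unless those bits are one of the concatenated blocks and that block is $\beta$.
\end{lemma}

Let $\omega$ be a balanced word of length $2s$ in independent Ginibre matrices $G_i$, of the same size and over the same field as $X$. Take integers $R,L$ for which Lemma \ref{lem:code} applies with $P=sR$. Give each $G_i$ its own blocks $\beta_{i,1},\dots,\beta_{i,R}$. The \emph{encoding} $w$ of $\omega$ is obtained by the substitution
\[
G_i\longmapsto Y_{\beta_{i,1}\cdots\beta_{i,R}} .
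\]
Its degree satisfies $sRL\le m\le3sRL$, and $Z$ is an integer. We write $\nu=2nm$ for its number of letters. Replacing the chords of a pairing of $\omega$ by ladders gives $Z$ pairings of $w$ with the same $h$. Therefore
\begin{equation}\label{lower}
\mom{w}\ge Z\mom{\omega}.
\end{equation}

For the opposite inequality we decode an arbitrary pairing $\pi$ of $w$. Fix an outline of $\pi$ given by Lemma \ref{lem:outline}, with $\mu$ mismatched rungs. One of the $2sR$ occurrences of blocks in $w$ is \emph{good} if it lies in a ladder, opposite an occurrence of the same block. Otherwise it is \emph{bad}. A bad block either has a cut in its interior or, by Lemma \ref{lem:code}, meets at least $L/8$ mismatched rungs. Each rung meets two blocks, so there are at most $C_1(h(\pi)+s)+16\mu/L$ bad blocks.

Choose a position $j\in\{1,\dots,R\}$ with the fewest bad blocks, and let $b(\pi)$ be their number. Then
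\begin{equation}\label{bad}
R\,b(\pi)\le C_1\big(h(\pi)+s\big)+16\mu/L .
\end{equation}
The good blocks in position $j$ define a partial pairing $\sigma(\pi)$ of $\omega$, which leaves $b(\pi)$ letters unpaired. Keep one chord of $\pi$ between each pair of these blocks. Lemma \ref{lem:genus}(a) then shows that $h(\sigma(\pi))\le h(\pi)$.

\begin{lemma}\label{lem:count}
Put $\theta=\rho^{L/16}$ and $\Lambda=(RL)^{C_2}$, where $C_2$ is a large constant depending only on $n$. If $\sigma$ is a partial pairing of $\omega$ with $b$ unpaired letters, then
\[
\#\{\pi:\ h(\pi)=h,\ \sigma(\pi)=\sigma\}\le Z\,\Lambda^{h+s}\,\nu^{h-h(\sigma)}\,\theta^{\max(0,\,Rb-C_1(h+s))}.
\]
\end{lemma}

\begin{proof}
There are $R$ choices of $j$. Refine the outline by cutting its ladders at the ends of the good blocks in position $j$. The refined outline has the same rungs and at most $K_1=(C_1+4)(h+s)$ intervals. The number of possible sets of cuts is at most
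\[
\sum_{K\le K_1}\binom\nu K\le\Big(\frac\nu s\Big)^{K_1}\Big(1+\frac s\nu\Big)^\nu\le(6nRL)^{K_1}e^s .
\]
Fix the cuts, and let $K\le\nu$ be their number. Keep one chord between each matched pair of intervals. This gives a gluing of a $K$-gon of Euler genus at most $h$, and it contains a copy of $\sigma$ in a prescribed place. By Lemma \ref{lem:genus}(c), there are at most $C_0^{K_1}\nu^{h-h(\sigma)}$ possible matchings of the intervals.

Each outline belongs to at most $Z\rho^\mu$ pairings. For the outlines which occur, \eqref{bad} bounds $\rho^\mu$ by the stated power of $\theta$. Since $RL\ge8$, the remaining factors are at most $\Lambda^{h+s}$.
\end{proof}

\subsection{Mixed moments to all orders}

\begin{theorem}\label{thm:sim}
Fix $n$ and $0<\delta\le1/4$, and let $N$ be sufficiently large. Let $\omega$ be a balanced word of length $2s$ in independent Ginibre matrices, with $1\le s\le N^{1-2\delta}$. In time polynomial in $s$ and $\log N$ one can construct a word $w$ in $X,X^\dagger$ and an integer $Z$, such that $w$ has degree between $cs\log N$ and $Cs\log N$ and
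\begin{equation}\label{main}
\boxed{\ \mom{\omega}\ \le\ \frac{\mom{w}}{Z}\ \le\ N^{\delta s}\,\mom{\omega}\ }\,.
\end{equation}
\end{theorem}

\begin{proof}
Put $\eta=\delta/8$ and $L=32\lceil\log_2(s\lceil\log_2N\rceil)\rceil$. Let $R$ be the least integer with $R\ge2C_1/\eta$ and $\theta^R\le N^{-2}$. Then $c\log N\le RL\le C\log N$. For large $N$ it follows that
\[
sR(L+1)<(s\log N)^2\le e^{L/16},\qquad\Lambda\le N^\eta,\qquad\nu\le N^{1-\delta}.
\]
So the encoding $w$ exists, has the stated degree, and is found in polynomial time. The lower bound is \eqref{lower}. For the upper bound we prove the stronger estimate
\begin{equation}\label{strong}
\sum_\pi N^{b(\pi)-h(\pi)}\le N^{\delta s}Z\mom{\omega}.
\end{equation}

Fix $\sigma$, with $b$ unpaired letters, and write $h=h(\sigma)+k$ with $k\ge0$. Since $h(\sigma)\le s$, we have $h+s\le k+2s$. Our choice of $R$ gives
\[
\theta^{\max(0,\,Rb-C_1(h+s))}\le N^{-2b+\eta(h+s)}.
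\]
By Lemma \ref{lem:count}, the pairings with these values of $\sigma$ and $h$ contribute at most
\[
Z\,N^{b-h}\,N^{(1-\delta)k}\,N^{-2b+2\eta(k+2s)}=Z\,N^{-h(\sigma)-b}\,N^{\delta s/2}\,N^{-3\delta k/4}
\]
to \eqref{strong}. The last factor sums over $k$ to at most $2$.

Since $\omega$ is balanced, $\sigma$ extends to a pairing $\tau$ of $\omega$. Lemma \ref{lem:genus}(a) gives $h(\tau)\le h(\sigma)+b$. Each $\tau$ has $2^s$ subsets, so $\sum_\sigma N^{-h(\sigma)-b}\le2^s\mom{\omega}$. Finally, $2^{s+1}\le N^{\delta s/2}$ for large $N$.
\end{proof}

\subsection{Truncating the $1/N$ expansion}

\begin{proof}[Proof of Theorem \ref{thm:trunc}]
Choose $0<\delta\le1/4$ with $1/a<1-2\delta$. Then $2nm\le N^{1-2\delta}$ for large $N$.

(a) By \eqref{crude}, $\vp_h(w)N^{-h}\le C_0^{2nm}N^{-2\delta h}$. For $C$ large and $h>Cm/\log N$, this is at most $N^{-\delta h}$. These terms sum to at most $2N^{-\delta}$, while $\mom{w}\ge1$.

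(b) Let $C'$ be the upper constant in Theorem \ref{thm:sim}, and let $s$ be the largest even integer with $C's\log N\le m$. If $C\ge2C'$, then $s\ge2$ and $s\ge m/(2C'\log N)$. Encode
\[
\omega=\prod_{i=1}^{s/2}G_{2i-1}G_{2i}G_{2i-1}^\dagger G_{2i}^\dagger .
\]
This word has a single pairing, of Euler genus $s$. By Lemma \ref{lem:genus}(a), every pairing $\pi$ of $w$ satisfies $s\le h(\sigma(\pi))+b(\pi)\le h(\pi)+b(\pi)$. Hence $h(\pi)\le s/2$ forces $b(\pi)\ge s/2$. By \eqref{strong} and \eqref{lower}, these pairings contribute at most $N^{-s/2+\delta s}\mom{w}\le N^{-s/4}\mom{w}$.
\end{proof}

\section{The cost of moments at finite $N$}\label{sec:finite}

\subsection{Words from graphs}\label{sec:graphs}

Call a directed graph $\Gamma$ \emph{admissible} if its vertices form three classes, every arc goes from a class $i$ to the class $i+1$ modulo $3$, no arc is repeated, and each vertex has equal in-degree and out-degree. Then $\Gamma$ has $3t$ arcs, with $t$ leaving each class. When directions are ignored, every closed trail has length at least three, and those of length three are directed triangles.

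\begin{proposition}\label{prop:triangles}
(a) Counting the partitions of the arcs of an admissible graph into triangles is \#P-hard.

(b) There is $\gamma>0$ for which it is NP-hard to distinguish admissible graphs with such a partition from those in which every partition into closed trails, ignoring directions, has at most $(1-\gamma)t$ trails.
\end{proposition}

This is derived from known results in appendix \ref{app:triangles}. Below we assume that $t$ is large, since small instances can be solved directly.

Take independent matrices $G_u$ for the vertices and $B_f$ for the arcs, and form the balanced word
\begin{equation}
\omega_\Gamma=\prod_{f=(u,v)}B_f\,G_uG_v^\dagger\,B_f^\dagger
\end{equation}
of length $12t$. A pairing $\tau$ must join $B_f$ to $B_f^\dagger$. Its other chords match the arcs at each vertex of $\Gamma$. As in \cite{MR}, pairings therefore correspond to partitions into closed trails, which are directed in the complex case and undirected in the real case.

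The corners between consecutive factors form one vertex of $\tau$. Each trail gives two more, one for the row indices of its matrices $G_u$ and one for their column indices. If there are $k$ trails, then $V(\tau)=1+2k$ and
\begin{equation}\label{trails}
h(\tau)=6t-2k\ge4t .
\end{equation}
Equality holds exactly for partitions into triangles, and then all chords are untwisted.

\subsection{Approximate evaluation}

\begin{proof}[Proof of Theorem \ref{thm:hard}(b)]
Let $\Gamma$ be an instance of Proposition \ref{prop:triangles}(b). Let $\omega$ be the word of the disjoint union of $p=(12t)^{\lceil6/\gamma\rceil}$ copies of $\Gamma$, so that $s=6tp$. By \eqref{trails}, $\mom{\omega}=\mom{\omega_\Gamma}^p$.

Choose a rational $a''\in(a,a')$. For a window of the first kind put $N=\lceil s^{a''}\rceil$. For a window of the second kind put $\log_2N=\lceil s^{a''/(1-a'')}\rceil$. Apply Theorem \ref{thm:sim} with a fixed $\delta\le\gamma/12$, small enough that $s\le N^{1-2\delta}$. Since $m$ is of order $s\log N$, the input $(w,N)$ lies in the window, and its size is polynomial in $t$.

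If $\Gamma$ has a partition into triangles, then $\mom{w}\ge ZN^{-4tp}$. In the other case, $\omega_\Gamma$ has at most $(12t)^{6t}$ pairings, each with $h\ge4t+2\gamma t$. Since $N\ge p$, we get $\mom{\omega_\Gamma}\le N^{-4t-\gamma t}$. Then \eqref{main} gives
\[
\mom{w}\le ZN^{-4tp}\,N^{-\gamma s/12}.
\]
For a suitable $c>0$ we have $N^{\gamma s/12}>e^{2cm}$. So an approximation within a factor $e^{cm}$ distinguishes the two cases.
\end{proof}

\subsection{Exact evaluation}

For an exact count we must know the weight of the places where ladders meet. We make it the same for all partitions into triangles by surrounding each letter with two buffer letters.

\begin{proof}[Proof of Theorem \ref{thm:hard}(a)]
The integer $N^{nm}\mom{w}=\sum_\pi N^{V(\pi)-1}$ counts pairings with a label in $\{1,\dots,N\}$ on every vertex except that of a fixed corner. So it is in \#P. For large $m$ a window contains $nm+1$ values of $N$, and interpolation in \eqref{expansion} recovers every $\vp_h(w)$. It suffices to compute from one such coefficient the number $T$ of partitions of an admissible $\Gamma$ into triangles.

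Let $\omega$ be obtained from $\omega_\Gamma$ by the substitutions
\[
G_u\longmapsto P_i\,G_u\,Q_i,\qquad B_f\longmapsto F_f\,B_f\,S_i .
\]
Here $i$ is the class of $u$, respectively of the tail of $f$, and $P_i,Q_i,S_i,F_f$ are new independent matrices. We call the original letters \emph{middle} letters. Now $s=18t$. Let $w$ be the encoding of $\omega$ with $R=s^2$ and $L=64\lceil\log_2s\rceil$. It is constructed in polynomial time. We count its pairings with $h=4t$ in three steps.

\emph{Step 1: regular pairings.} Regard a partition into triangles as a partial pairing $\tau$ of $\omega$, on the middle letters. Up to rotation, its vertex words are one copy of $u_0$ and $t$ copies each of $u_1$ and $u_2$, where
\begin{equation}\label{vertexwords}
u_0=\prod_fF_fF_f^\dagger,\qquad
u_1=\prod_{i=1,2,3}Q_i^\dagger Q_i,\qquad
u_2=\prod_{i=3,2,1}S_i^\dagger S_iP_iP_i^\dagger .
\end{equation}
These do not depend on $\tau$. Let $J_k$ be the number of planar pairings of the encoding of $u_k$. Let $Z_{\rm mid}$ be the factor of $Z$ coming from the middle strands, and put
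\[
Z'=Z_{\rm mid}\,J_0\,(J_1J_2)^t .
\]
This is computable in polynomial time. Joining equal strands by ladders in \eqref{vertexwords} shows that $Z'\ge Z$.

Call a pairing of $w$ \emph{regular} if it has $h=4t$ and its middle strands are joined by ladders according to a partition into triangles. By Lemma \ref{lem:genus}(b), there are exactly $TZ'$ regular pairings.

\emph{Step 2: if $h(\pi)=4t$ and $b(\pi)=0$, then $\pi$ is regular.} Here $\sigma=\sigma(\pi)$ is a complete pairing of $\omega$. Its restriction $\tau$ to the middle letters is a pairing of $\omega_\Gamma$, and
\[
4t\le h(\tau)\le h(\sigma)\le h(\pi)=4t .
\]
So $\tau$ is a partition into triangles. By Lemma \ref{lem:genus}(b), $\sigma$ pairs the buffer letters within the separate words \eqref{vertexwords}. In each of these words every matrix occurs exactly twice. Hence, whenever $\tau$ joins two middle letters, $\sigma$ joins their buffers by parallel chords.

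Each chord of $\tau$ thus gives three parallel ladders of good blocks, in the position $j$ used to define $\sigma$. All these ladders together form a partial pairing of $w$ with Euler genus $h(\sigma)=h(\pi)$. Between two consecutive parallel ladders it has a vertex with word $Y_\alpha Y_\alpha^\dagger$, where $\alpha$ is the string between the two blocks. By Lemmas \ref{lem:genus}(b) and \ref{lem:two}, $\pi$ pairs this word by a ladder. So a single ladder runs from one buffer to the other, and it contains both middle strands.

\emph{Step 3: fewer than $Z$ pairings have $h(\pi)=4t$ and $b(\pi)\ge1$.} There are at most $(2s)^{2s}$ partial pairings of $\omega$. Also $4t\le s$, and $\Lambda$ and $\nu$ are bounded by powers of $s$. For large $s$, Lemma \ref{lem:count} bounds the number in question by
\[
Z\,(2s)^{2s}\Lambda^{2s}\nu^{s}\,\theta^{s^2-2C_1s}\le Z\,e^{Cs\log s}\rho^{s^2/2}<Z .
\]

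Combining the three steps gives $TZ'\le\vp_{4t}(w)<(T+1)Z'$. Hence $T=\lfloor\vp_{4t}(w)/Z'\rfloor$, and Proposition \ref{prop:triangles}(a) completes the proof.
\end{proof}

\section{Discussion}

The estimate \eqref{main} says that the mixed moments of one Ginibre matrix, or of one product, contain those of arbitrarily many independent matrices. This holds for words of length up to $N^{1-\epsilon}$, at the price of a factor $\log N$ in length and a small power of $N$ per letter in accuracy. The hardness of the moments and the early failure of the planar formula both come from this encoding. They give a precise sense to the suggestion in \cite{HL} that mixed moments carry much more information than eigenvalues or singular values.

Several questions remain. Our results concern the worst word, and we do not know the length at which the planar formula fails for a uniformly random word. We have not determined the constant in the threshold $m\asymp\log N$, or how the constants behave when $n$ grows with $N$. Finally, Theorem \ref{thm:hard} and Proposition \ref{prop:easy} leave open the borderline regimes, in particular $N$ proportional to $m$.

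\appendix

\section{Construction of the blocks}\label{app:code}

We prove Lemma \ref{lem:code} by the greedy method of Gilbert and Varshamov. Choose the blocks one at a time. Compare a candidate $\beta$ with each earlier block $\beta'$ at every shift $|k|\le L/2$, and with $\beta'=\beta$ at every non-zero such shift. Require each time that $\beta_i\ne\beta'_{i+k}$ for at least $L/8$ of the indices $i$ where both are defined.

For a uniformly random $\beta$, each comparison involves at least $L/2$ independent fair coins. This also holds for $\beta'=\beta$, because the pairs $\{i,i+k\}$ form a forest. By Hoeffding's inequality a comparison fails with probability at most $e^{-L/16}$. There are at most $P(L+1)$ comparisons, so a suitable $\beta$ exists, and it can be found by trying all $2^L$ strings.

The conditions are symmetric in $\beta$ and $\beta'$. Any $L$ consecutive bits of a concatenation overlap one of its blocks in at least $L/2$ places. This gives the required property. \qed

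\section{Partitions into triangles}\label{app:triangles}

We prove Proposition \ref{prop:triangles}. The construction adapts the familiar relations between timetables, Latin squares and triangle partitions \cite{EIS,Colbourn,IJ}.

An instance of three-dimensional matching consists of disjoint sets $E_1,E_2,E_3$ of size $q$ and a family $\mathcal T\subset E_1\times E_2\times E_3$ of triples. Let $d_x$ be the number of triples containing the element $x$. We may assume $d_x\ge1$. Petrank \cite{Petrank} proved that there are constants $d$ and $\epsilon>0$ with the following property. Among instances with all $d_x\le d$, it is NP-hard to distinguish those with $q$ disjoint triples from those with at most $(1-\epsilon)q$ disjoint triples.

\medskip\noindent{\bf The graph.}
We first build a bipartite graph $\Gamma_0$ in which each vertex has a \emph{palette}, a set of colors whose size is its degree. The colors $1,2,3$ are added modulo $3$, and $4,5,\dots$ are auxiliary.
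\begin{itemize}
\item Each triple is a left vertex with palette $\{1,2,3\}$.
\item Each $x\in E_i$ has a \emph{gadget}, a copy of $K_{d_x,d_x}$. Each of its right vertices is joined by an \emph{outer} edge to a different triple containing $x$. All its palettes contain the $d_x-1$ colors $4,\dots,d_x+2$. In addition, the right vertices have both $i$ and $i+1$, one left vertex has $i+1$, and the other left vertices have $i$.
\end{itemize}
Form $\Gamma$ by adding one vertex for each color. Direct the edges of $\Gamma_0$ from left to right. Draw an arc from each color to every left vertex whose palette contains it, and from every right vertex to each color of its palette.

Each of the colors $1,2,3$ occurs in $2|\mathcal T|$ left palettes and $2|\mathcal T|$ right palettes. Each auxiliary color also occurs equally often on the two sides. So $\Gamma$ is admissible, and $t$ is the number of edges of $\Gamma_0$, which is at most $Cq$. A triangle assigns a color to an edge of $\Gamma_0$. Partitions into triangles are exactly the edge colorings in which every vertex sees each color of its palette once.

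Suppose this condition holds throughout the gadget of $x\in E_i$. Counting the colors on its two sides shows that exactly one outer edge has color $i$ and the others have color $i+1$. If the condition holds at a triple and in its three gadgets, the edges of the triple are therefore colored $(1,2,3)$ or $(2,3,1)$. In the first case we call the triple \emph{chosen}. Chosen triples are disjoint.

\medskip\noindent{\bf Proof of (a).}
In a partition into triangles, the chosen triples cover every element once. Conversely, $q$ disjoint triples determine the colors of all outer edges. After merging the colors $i$ and $i+1$, the ways to color the inside of a gadget are the Latin squares of order $d_x$ with one prescribed entry. There is always at least one, and there are exactly four when $d_x=3$.

Given a 3-regular bipartite graph on $E_1\cup E_2$, let $E_3$ be a copy of $E_2$, and turn each edge $(x,y)$ into the triple $(x,y,y')$. All $d_x$ equal $3$. The number of partitions into triangles is then $4^{3q}$ times the number of perfect matchings, which is \#P-hard to compute \cite{DL}.

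\medskip\noindent{\bf Proof of (b).}
We have seen that $q$ disjoint triples give a partition into triangles. Now take a partition into $t-r$ closed trails. Their lengths $\ell$ satisfy $\sum(\ell-3)=3r$, so at most $12r$ arcs lie on trails other than triangles. Color the edges of $\Gamma_0$ which lie on triangles. The palette condition then fails at no more than $24r$ vertices.

An element $x$ lies in a chosen triple if the condition holds at all triples containing $x$ and in all their gadgets. Each failure affects at most $3d$ elements. So there are at least $q-24dr$ chosen triples. If at most $(1-\epsilon)q$ triples can be disjoint, then $r\ge\epsilon q/(24d)\ge\gamma t$ for a constant $\gamma>0$. \qed

\end{document}
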